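# Halting Problem of the Suboptimal Solution Path Algorithm for Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the *suboptimal solution path algorithm* of Karasuyama and Takeuchi (2011) terminates. This algorithm traces the Support Vector Machine under two tolerances, and lets up to $B$ data points change their index sets at a breakpoint. We show that it can simulate any Turing machine. For all positive rational tolerances and every $B\ge6$, its termination is undecidable. This holds for a fixed number of data points, a positive definite kernel matrix and an exact initial solution. For every $B\ge2$, there is an open set of kernel matrices on which the algorithm produces infinitely many breakpoints. Every step in these runs has positive length. Conversely, infinite runs of this kind do not exist if either tolerance is zero or if $B=1$. The proof gives a small modification that excludes them for all parameter values.

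## 1 Introduction

The *solution path algorithm* (Cauwenberghs & Poggio, 2001; Hastie et al., 2004) computes the Support Vector Machine (SVM) for a whole range of the regularization parameter. It partitions the $n$ data points into three index sets and follows a line until a *breakpoint* forces the partition to change. The path can have exponentially many pieces (Gärtner et al., 2012). It never has more than $3^n$, because each partition is optimal on an interval.

Karasuyama and Takeuchi (2011) proposed to save breakpoints by relaxing the optimality conditions. Their *suboptimal solution path algorithm* has a tolerance $\varepsilon_1$ on the margins and a tolerance $\varepsilon_2$ on the coefficients. At a breakpoint it reassigns up to $B$ points by solving a small quadratic program (QP), which ensures that none of them immediately turns back. They report large savings with $B=10$.

The relaxation, however, gives the algorithm a memory. When a point changes its index set, its margin or its coefficient is frozen somewhere inside the tolerance. The partition therefore no longer determines the solution, and it can occur more than once. This raises a question that their analysis does not address: *does the algorithm reach the end of the path?*

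Our answer has three parts.

- First, the question is undecidable. For a fixed $n$, the algorithm simulates a universal Turing machine. No computable function of the input size bounds the number of breakpoints of its terminating runs, although the exact paths of the same instances have at most $3^n$ pieces.
- Second, non-termination is stable. It occurs on an open set of kernel matrices as soon as both tolerances are positive and $B\ge2$.
- Third, we identify the cause. Breakpoints can accumulate only if points are allowed both to enter and to leave the margin set early. Forbidding either one is enough.

We know of no earlier undecidability result for the termination of a solution path algorithm. The closest work is by Hall and McKinnon (2004), who showed that the tolerance-based EXPAND rule of the simplex method can cycle at a degenerate vertex. Zigzagging of feasible direction methods is also classical (Wolfe, 1972). Predicting the bases visited by a pivoting rule can be PSPACE-complete (Adler et al., 2014; Fearnley & Savani, 2015), but for the exact parametric rule it takes polynomial time (Adler et al., 2014). Approximation and noise usually improve the bounds for path following (Giesen et al., 2010; Mairal & Yu, 2012; Li & Singer, 2018; Bach et al., 2025). Here approximation destroys every computable bound, and the expected number of breakpoints under Gaussian noise can be infinite.

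General systems with piecewise-constant derivatives are known to be Turing complete (Asarin et al., 1995). Our task is to obtain such dynamics from one symmetric positive definite matrix and a given update rule. For the programming itself we borrow three ideas: counter machines (Minsky, 1967), computing a minimum by consuming two quantities together (Chen et al., 2014), and shrinking the state at each simulated step (Blondel et al., 2001).

## 2 Suboptimal Solution Path for Support Vector Machine

In this section, we recall the algorithm for the standard SVM. Arithmetic is exact throughout.

### 2.1 Support Vector Machine

Let $y\in\{\pm1\}^n$ be the labels, let $K$ be a positive definite kernel matrix, and put $Q_{ij}=y_iy_jK_{ij}$. The dual problem is

$$\max_\alpha\ -\tfrac12\alpha^\top Q\alpha+\mathbf 1^\top\alpha\qquad\text{s.t.}\quad y^\top\alpha=0,\quad 0\le\alpha_i\le C. \tag{1}$$

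We set $C=C^{(\theta)}=C^{(0)}+\theta$, where $C^{(0)}>0$ and $\theta\in[0,T]$. With the bias $\alpha_0$, the vector of margins is $m=Q\alpha+y\alpha_0$. The algorithm maintains $y^\top\alpha=0$ and a partition $\pi=(\mathcal O,\mathcal M,\mathcal I)$ such that

$$
\begin{aligned}
i\in\mathcal O&\ \Rightarrow\ m_i\ge1-\varepsilon_1, &&\alpha_i\in[-\varepsilon_2,0],\\
i\in\mathcal M&\ \Rightarrow\ |m_i-1|\le\varepsilon_1, &&\alpha_i\in[-\varepsilon_2,C+\varepsilon_2],\\
i\in\mathcal I&\ \Rightarrow\ m_i\le1+\varepsilon_1, &&\alpha_i\in[C,C+\varepsilon_2].
\end{aligned}\tag{2}
$$

For $\varepsilon_1=\varepsilon_2=0$ these are the optimality conditions of (1). The *outer bounds* are $m_i=1-\varepsilon_1$ in $\mathcal O$, $\alpha_i\in\{-\varepsilon_2,C+\varepsilon_2\}$ in $\mathcal M$, and $m_i=1+\varepsilon_1$ in $\mathcal I$.

### 2.2 Suboptimal Solution Path Algorithm

The following steps are repeated until $\theta=T$.

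**step1** Compute the derivatives $(\beta,\beta_0,g)$ of $(\alpha,\alpha_0,m)$ from

$$g=Q\beta+y\beta_0,\quad y^\top\beta=0,\quad \beta_{\mathcal O}=0,\quad g_{\mathcal M}=0,\quad\beta_{\mathcal I}=\mathbf 1. \tag{3}$$

This *direction* is unique when $\mathcal M\ne\emptyset$.

**step2** Follow the direction until some point is about to cross an outer bound.

**step3** Form the sets of *candidates*

$$
\begin{aligned}
\mathcal B_{\mathcal O}&=\{i\in\mathcal M:\alpha_i\le0,\ \beta_i<0\}\cup\{i\in\mathcal O:m_i\le1,\ g_i<0\},\\
\mathcal B_{\mathcal I}&=\{i\in\mathcal M:\alpha_i\ge C,\ \beta_i>1\}\cup\{i\in\mathcal I:m_i\ge1,\ g_i>0\}.
\end{aligned}\tag{4}
$$

If there are more than $B$ candidates, keep the $B$ that would reach their outer bounds first. Call the resulting set $\mathcal B$. Find $(\hat\beta,\hat\beta_0,\hat g)$ satisfying (3), with the conditions on the points of $\mathcal B$ replaced by

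$$
\begin{aligned}
&\hat\beta_i\ge0,\quad\hat g_i\ge0,\quad\hat\beta_i\hat g_i=0 &&(i\in\mathcal B\cap\mathcal B_{\mathcal O}),\\
&\hat\beta_i\le1,\quad\hat g_i\le0,\quad(1-\hat\beta_i)\hat g_i=0 &&(i\in\mathcal B\cap\mathcal B_{\mathcal I}).
\end{aligned}\tag{5}
$$

A point in the first line goes to $\mathcal M$ if $\hat\beta_i>0$, and to $\mathcal O$ otherwise. A point in the second line goes to $\mathcal M$ if $\hat\beta_i<1$, and to $\mathcal I$ otherwise.

Karasuyama and Takeuchi (2011, Theorem 2) show that their QP solves this system, and that the solution is the direction of the new partition. Two solutions satisfy $\Delta\hat\beta_i\,\Delta\hat g_i\le0$ for every $i$, so $\Delta\hat\beta^\top Q\,\Delta\hat\beta\le0$. Hence $\hat\beta$ is unique, and so is $\hat\beta_0$ if $\mathcal M\not\subseteq\mathcal B$.

We write $B=\infty$ when there is no cap. Their experiments use the *relative rule* $\varepsilon_2=eC^{(\theta_k)}$, where $e>0$ and $\theta_k$ is the last breakpoint. We call a run **regular** if $\mathcal M$ is never empty and every step has positive length. Regularity excludes classical cycling at a fixed $\theta$.

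## 3 Infinite and Undecidable Paths

In this section, we state the negative results and construct the simulation.

### 3.1 Main Theorems

In both theorems the run starts from the exact optimum at $C^{(0)}=2$. Both also hold under the relative rule, with $e$ in place of $\varepsilon_2$ in the hypotheses.

**Theorem 1.** *Let $\varepsilon_1,\varepsilon_2>0$ be rational and let $6\le B\le\infty$. There are $n$, $y$, a rational $T$, and a computable sequence $K_0,K_1,\dots$ of rational positive definite $n\times n$ matrices with the following property. The run on $K_\nu$ is regular, and it is finite if and only if the $\nu$-th Turing machine halts.*

**Theorem 2.** *Let $\varepsilon_1,\varepsilon_2>0$ and $2\le B\le\infty$. There are $n\le59$, $y$, $T$, and a non-empty open set of positive definite kernel matrices on which the run is regular and infinite. For $B=2$ one can take $n=20$.*

Theorem 1 rules out a computable bound on the length of finite runs, since running the algorithm up to that bound would decide halting.

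Theorem 2 has a consequence for smoothed analysis. Take its labels, the linear kernel, and arbitrary inputs in $\mathbb R^n$ perturbed by independent Gaussian noise. The kernel matrix lies in the open set with positive probability, so the expected number of breakpoints is infinite.

We prove Theorem 1 in this section and Theorem 2 in Section 5.

### 3.2 Reduced Problem

We first remove the bias and the set $\mathcal I$. A *reduced problem* on $N$ points consists of a symmetric positive definite matrix $H$ and vectors $q,r$. Its state is a partition $(\mathcal O,\mathcal M)$ together with vectors $a,s$ such that

$$s=Ha+q+\theta r. \tag{6}$$

These will represent $\alpha_i=\mu a_i$ and $m_i=1+\varepsilon_1s_i$ for a small $\mu>0$.

The *free coordinate* of point $i$ is $s_i$ if $i\in\mathcal O$, and $a_i$ if $i\in\mathcal M$. The other coordinate is *frozen*, and this determines the velocities through $\dot s=H\dot a+r$. A point is *rising*, *stationary* or *falling* according to the velocity of its free coordinate. A state is *exact* if all frozen coordinates are zero and all free coordinates are positive.

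A *reduced run* proceeds as follows.

- A piece ends when a falling $s_i$ reaches $-1$.
- The candidates are the falling points whose free coordinate is at most $0$.
- For the cap, candidates in $\mathcal O$ come first, in increasing order of $(1+s_i)/|\dot s_i|$. Those in $\mathcal M$ follow, in decreasing order of $|\dot a_i|$.
- The update uses the first line of (5), with $(\dot a,\dot s)$ in place of $(\hat\beta,\hat g)$.

Uniqueness of the solution of (5) gives the criterion that we use to check every update.

> **(U)** Suppose that $\pi'$ differs from the current partition only on $\mathcal B$. Suppose also that, under $\pi'$, every point of $\mathcal B$ is rising, or is stationary and in $\mathcal O$. Then $\pi'$ is the next partition.

**Lemma 1.** *Let $\varepsilon_1,\varepsilon_2>0$. Take a reduced problem on $N$ points, an exact initial state and $T>0$. There is an SVM on $N+4$ points, with a positive definite kernel matrix, whose run from the optimum at $C^{(0)}=2$ reproduces a reduced run on $[0,T]$. Its set $\mathcal M$ is never empty.*

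The next lemma lets us start the essential part of a construction inside the tolerances.

**Lemma 2.** *Take $(H,r)$ on $N\ge2$ points and a target $(a^*,s^*,\pi^*)$ with $a_i^*<0$ and $-1\le s_i^*<0$, where $s_i^*=-1$ is allowed only in $\mathcal O$. One can add $P=2N+1$ points and choose a reduced problem with an exact initial state so that the following hold for every $B\ge2$.*

1. *The first breakpoints are $\theta=1,\dots,P$. After the update at $P$, the original points are in the target state and the added points are in $\mathcal M$.*
2. *Whenever all added points are in $\mathcal M$, they are rising, and the original points have the velocities given by $(H,r)$.*

The proofs are in Appendices A and B. For rational data, both constructions are rational and computable. After $\theta=P$ the added points are never candidates, so the run continues as a run of $(H,r)$ from the target. The final SVM has $3N+5$ points.

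### 3.3 Cyclic Update of Index Sets

The set (4) contains only points that are *currently* moving outward. An update that turns these points around may turn others outward. We use this to make the partition follow an arbitrarily long cycle.

Fix $L\ge7$. The *ring* has two points, one of each of two types, at every position $j\in\mathbb Z_L$. In phase $k\in\mathbb Z_L$, the points at position $j$ have *age* $t=k-j \bmod L$. The partition $\pi^k$ puts in $\mathcal M$ the type 1 points of ages $0,1$ and the type 2 points of ages $0,1,2$. Table 1 lists the desired velocities.

**Table 1.** Velocities of the ring. Falling coordinates are in bold.

| age $t$ | $0$ | $1$ | $2$ | $3$ | $4,\dots,L-3$ | $L-2$ | $L-1$ |
|---|---|---|---|---|---|---|---|
| type 1, $\dot a$ | 1 | **−2** | 0 | 0 | 0 | 0 | 0 |
| type 1, $\dot s=\sigma_1(t)$ | 0 | 0 | 7 | 18 | 21 | 30 | **−1** |
| type 2, $\dot a$ | 1 | 3 | **−1** | 0 | 0 | 0 | 0 |
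| type 2, $\dot s=\sigma_2(t)$ | 0 | 0 | 0 | 4 | 1 | 1 | **−17** |

We also take $R$ points called *registers*, which belong to $\mathcal O$ in every $\pi^k$. Their velocities can be prescribed freely.

**Lemma 3.** *For any $\rho^0,\dots,\rho^{L-1}\in\mathbb Q^R$ there is a rational pair $(H,r)$, with $H$ symmetric positive definite, such that under $\pi^k$ the ring moves as in Table 1 and the registers have $\dot s=\rho^k$.*

*Proof.* Let $(\dot a^k,\dot s^k)$ be the desired velocities of all $2L+R$ points in phase $k$. Since $\dot a^l$ vanishes on the registers, $(\dot a^l)^\top\dot s^k=F(k-l)$, where

$$F(t)=\sigma_1(t)-2\sigma_1(t+1)+\sigma_2(t)+3\sigma_2(t+1)-\sigma_2(t+2).$$

We have $F(0)=0$, and each of the other values is $-18$:

$$
\begin{aligned}
F(1)&=-14-4, & F(L-3)&=21-60+1+3+17,\\
F(2)&=7-36+12-1, & F(L-2)&=30+2+1-51,\\
F(3)&=18-42+4+3-1, & F(L-1)&=-1-17,\\
F(t)&=21-42+1+3-1\quad(4\le t\le L-4).
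\end{aligned}
$$

Let $\bar a,\bar s$ be the averages of $\dot a^k,\dot s^k$ over $k$, and put $\tilde a^k=\dot a^k-\bar a$ and $\tilde s^k=\dot s^k-\bar s$. Then

$$(\tilde a^l)^\top\tilde s^k=18(\delta_{kl}-1/L). \tag{7}$$

Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the span of the $\tilde a^k$. Define

$$H=\frac1{18}\sum_k\tilde s^k(\tilde s^k)^\top+\Pi,\qquad r=\bar s-H\bar a.$$

By (7) and $\sum_k\tilde s^k=0$, we have $H\tilde a^l=\tilde s^l$. Thus $H\dot a^l+r=\dot s^l$, as required.

The matrix $H$ is positive semidefinite. If $x^\top Hx=0$, then $x=\sum_lc_l\tilde a^l$ for some $c_l$, and $x^\top\tilde s^k=0$ for all $k$. By (7) the $c_l$ are all equal, so $x=0$. ∎

### 3.4 Simulation of Turing Machines

The ring will serve as a program counter. The data are the *contents* $z_i=1+s_i\ge0$ of the registers, that is, the unused parts of their margin tolerances.

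A *program* is a cyclic list of $L\ge7$ *instructions* $\rho^k\in\mathbb Q^R$. Each instruction has one or two negative entries, and no register has a negative entry in two cyclically consecutive instructions. Executing $\rho^k$ replaces $z$ by $z+t\rho^k$, where the *duration* $t$ is the largest number that keeps $z\ge0$.

**Lemma 4.** *Apply Lemma 3 to a program. Let $V$ be the largest absolute entry of the velocities, and put $T_0=1/(4V)$. Start from $\pi^0$ with all $a_i=-1/2$, with $s_i=-1/2$ on the ring, and with contents in $[0,1/4]$. If $B\ge6$, then for a time $T_0$ the reduced run executes the program, one instruction per piece. If every instruction has only one negative entry, $B\ge5$ suffices.*

*Proof.* During this time the ring coordinates stay in $[-3/4,-1/4]$, and the registers satisfy $s_i\le-1/2$. Hence a piece under $\pi^k$ ends exactly when the instruction $\rho^k$ ends, and every falling point is a candidate.

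The candidates are four ring points and at most two registers, so the cap removes none. By Table 1, $\pi^{k+1}$ differs from $\pi^k$ exactly on those four points, and they rise under $\pi^{k+1}$. The candidate registers stay in $\mathcal O$ and do not fall under $\pi^{k+1}$. Criterion (U) applies. ∎

**Lemma 5.** *There is a program with the following property. Given $\nu$ and a rational $T_0>0$, one can compute rational initial contents in $[0,1/4]$ for which all durations are positive. The sum of the durations is infinite if the $\nu$-th Turing machine halts, and less than $T_0$ otherwise.*

The proof is in Appendix C. Each pass through the program performs one step of a counter machine. It also halves the scale of the contents, unless the machine has halted.

*Proof of Theorem 1.* Take the program of Lemma 5 and the corresponding $T_0$. Use the initial state of Lemma 4 as the target in Lemma 2, and apply Lemma 1 with $T=P+T_0$. Neither $n$, $y$ nor $T$ depends on $\nu$, and the run is regular. If the machine halts, the sum of the durations reaches $T_0$ after finitely many steps, and the run ends. Otherwise there are infinitely many breakpoints below $T$. ∎

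## 4 Analysis of One-Sided Updates

In this section, we show which feature of the algorithm causes the accumulation. Call a change of index set *early* if the point is not at its outer bound. The ring points both enter and leave $\mathcal M$ early, and this is unavoidable.

**Theorem 3.** *Fix $\varepsilon_1,\varepsilon_2\ge0$, and allow $\mathcal B$ to be any non-empty set of candidates. A regular run is finite if (a) no point leaves $\mathcal M$ early, or (b) no point enters $\mathcal M$ early. Case (b) also holds under the relative rule.*

The proof uses a monotone quantity centered at the accumulation point, in the spirit of the finiteness proofs for hard-sphere collisions (Vaserstein, 1979; Illner, 1989). Langlois et al. (2026, Proposition B.2) exclude accumulation for an exact QP flow whose speed is non-increasing. We do not assume that the speed is monotone.

*Proof.* Suppose that the breakpoints increase to $\theta^*\le T$. There are finitely many directions, so the path is Lipschitz and has a limit $(\alpha^*,\alpha_0^*,m^*)$.

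Discard finitely many pieces, so that each point visits only sets that it visits infinitely often. No point then visits both $\mathcal O$ and $\mathcal I$, since this would give $C^{(\theta^*)}\le\alpha_i^*\le0$. Let $\chi$ be the indicator vector of the points that visit $\mathcal I$. On every piece, $\beta=\chi$ outside $\mathcal M$.

Define the bounded secant slopes

$$(u,u_0,h)=\frac{(\alpha^*,\alpha_0^*,m^*)-(\alpha,\alpha_0,m)}{\theta^*-\theta}.$$

They satisfy $h=Qu+yu_0$ and $y^\top u=0$.

*Case (a).* A point outside $\mathcal M$ either stays outside forever or leaves $\mathcal M$ infinitely often, always at the same outer bound. In both situations its coefficient follows a single affine function during all late stays outside $\mathcal M$, and $\alpha_i^*$ is the value of this function at $\theta^*$. Thus $u=\beta$ outside $\mathcal M$ on all late pieces. Since $g_{\mathcal M}=0$,

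$$\beta^\top Q(u-\beta)=g^\top(u-\beta)=0.$$

In this case put $E(u,u_0)=\frac12u^\top Qu$.

*Case (b).* A point in $\mathcal M$ either stays there forever or enters infinitely often, always with the same margin. Thus $h_{\mathcal M}=0=g_{\mathcal M}$ on all late pieces, and

$$\beta^\top Q(u-\beta)-\chi^\top(h-g)=(\beta-\chi)^\top(h-g)=0.$$

In this case put $E(u,u_0)=\frac12u^\top Qu-\chi^\top(Qu+yu_0)$.

In both cases, the derivative of $E$ at $(\beta,\beta_0)$ toward $(u,u_0)$ vanishes. Therefore

$$E(u,u_0)=E(\beta,\beta_0)+\tfrac12(u-\beta)^\top Q(u-\beta).$$

Use the time $t=-\log(\theta^*-\theta)$, which tends to infinity. Inside each piece, $\frac{d}{dt}(u,u_0)=(u,u_0)-(\beta,\beta_0)$, and so

$$\frac{d}{dt}E(u,u_0)=(u-\beta)^\top Q(u-\beta)=2\bigl(E(u,u_0)-E(\beta,\beta_0)\bigr). \tag{8}$$

Hence the continuous bounded function $E(u,u_0)$ is non-decreasing and has a limit $E_\infty$. The quantity $E(\beta,\beta_0)$ takes finitely many values, all at most $E_\infty$. If none were equal to $E_\infty$, then (8) would eventually exceed a positive constant, contradicting boundedness.

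So $E(u,u_0)$ attains $E_\infty$ and is constant afterwards. By (8), $u=\beta$ and $du/dt=0$ from then on. Thus $\beta$ is eventually constant.

Consider a later breakpoint. By (4) and (5), the update changes $\beta_i$ for every $i\in\mathcal B\cap\mathcal M$, so this set is empty. The non-empty set $\mathcal M$ therefore keeps $g_{\mathcal M}=0$, and so $\beta_0$ and $g$ are unchanged. But the update changes $g_i$ for every $i\in\mathcal B\setminus\mathcal M$. Hence $\mathcal B=\emptyset$, a contradiction. ∎

Condition (a) is automatic if $\varepsilon_2=0$, condition (b) is automatic if $\varepsilon_1=0$, and both hold if $B=1$. Together with Theorem 2, this gives a complete classification.

**Corollary.** *The algorithm with parameters $(\varepsilon_1,\varepsilon_2,B)$ has an infinite regular run if and only if $\varepsilon_1>0$, $\varepsilon_2>0$ and $B\ge2$.*

**Remark 1.** To enforce (b), replace $m_i\le1$ and $m_i\ge1$ in (4) by $m_i=1-\varepsilon_1$ and $m_i=1+\varepsilon_1$. The modified algorithm keeps both tolerances and the guarantee (2), and it can still move several points at once. All its regular runs are finite. Steps of length zero, caused by exact ties, are a separate matter that Theorem 3 does not treat.

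## 5 Examples

In this section, we give the instances that prove Theorem 2. In each, two registers with initial contents $\eta>0$ fall alternately, while their sum decreases at a constant rate.

**The case $B\ge5$.** Take $L=8$, and alternate the instructions $(-1,\frac12)$ and $(\frac12,-1)$. Every duration is positive, and the total duration is at most $4\eta$. For small $\eta$, Lemma 4 gives an infinite run. Here $N=18$, so Lemmas 1 and 2 give $n=59$.

**The case $2\le B\le4$.** We replace the ring by three points with

$$H=\begin{bmatrix}1/4&5/4&-5/4\\5/4&9&-5\\-5/4&-5&7\end{bmatrix},\qquad r=\begin{bmatrix}-1/2\\-1\\3\end{bmatrix}.$$

This is a rescaling of the cycling example of Curtis et al. (2015) for the primal-dual active-set method. The leading principal minors are $1/4$, $11/16$ and $1/8$, so $H$ is positive definite. Put $\psi=\frac34\dot a_1+7\dot a_2-\dot a_3$. Substitution into $\dot s=H\dot a+r$ verifies Table 2.

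**Table 2.** Velocities of the free coordinates. The point in bold changes its set next.

| $k$ | $\mathcal M$ | point 1 | point 2 | point 3 | $\psi$ |
|---|---|---|---|---|---|
| 0 | $\emptyset$ | −1/2 | **−1** | 3 | 0 |
| 1 | $\{2\}$ | **−13/36** | 1/9 | 22/9 | 7/9 |
| 2 | $\{1,2\}$ | 52/11 | −6/11 | **−2/11** | −3/11 |
| 3 | $\{1,2,3\}$ | 12 | **−1** | 1 | 1 |
| 4 | $\{1,3\}$ | **−4/3** | 2/3 | −2/3 | −1/3 |
| 5 | $\{3\}$ | 1/28 | 8/7 | **−3/7** | 3/7 |

Add two registers with velocities $\psi-\frac27$ and $\frac17-\psi$, and $B-2$ copies of each. These velocities are affine in $(\dot a_1,\dot a_2,\dot a_3)$, so they are realized by extending $r$ and bordering $H$ symmetrically. A large diagonal block for the registers keeps $H$ positive definite.

Start in row 0 with all $a_i=-1/2$ and $s_1=s_2=s_3=-1/2$. Give the two registers contents $\eta$ and the copies contents $2\eta$.

The first register falls in the even rows and rises in the odd rows, and the second does the opposite. Their sum decreases at rate $1/7$. As long as the run follows the table, the elapsed time is thus at most $14\eta$, and every coordinate moves by $O(\eta)$.

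For small $\eta$, the falling register and its copies therefore take the first $B-1$ places in $\mathcal B$. The last place goes to the point in bold. In rows 0 and 4 it is the faster of two falling points, and in row 2 it wins because it is in $\mathcal O$. All selected points rise in the next row, so (U) advances the table cyclically.

Each step is positive, because its register has just risen or still has its initial content. Here $N=2B+1$, so $n=6B+8\le32$.

Appendix D shows that both examples persist under perturbation of the kernel matrix, which completes the proof of Theorem 2.

## 6 Conclusion

We have shown that the suboptimal solution path algorithm can carry out arbitrary computations within its tolerances. We have also determined exactly which parameters allow infinite regular runs, and given a change to the candidate set that excludes such runs. Our instances are specially constructed, so they do not conflict with the speedups observed on benchmark data. For $2\le B\le5$ we have proved non-termination but not undecidability, and this case remains open.

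## Appendix

This appendix proves Lemmas 1, 2 and 5 and the openness in Theorem 2.

### A Proof of Lemma 1

Let $\mu>0$. Choose vectors $\xi_1,\dots,\xi_N$ with Gram matrix $\varepsilon_1H/\mu$. Let $v$ be the vector in their span with $\xi_i^\top v=\varepsilon_1r_i$, so that $\|v\|^2=\mu\varepsilon_1r^\top H^{-1}r$. Let $\mathbf e_0,\mathbf e_1,\mathbf e_2$ be orthonormal and orthogonal to this span, and put $d=\varepsilon_1(q-2r)$.

The following table defines the data. It also assigns coefficients to each reduced state, with $C=2+\theta$ and $\alpha_0=1$.

| point | label | feature vector $x$ | coefficient |
|---|---|---|---|
| $i\le N$ | $+1$ | $\xi_i+d_i\mathbf e_0$ | $\mu a_i$ |
| $A^-$ | $-1$ | $-2\mathbf e_0$ | $(1+C-\mu d^\top a)/2$ |
| $A^+$ | $+1$ | $0$ | $\alpha_{A^-}-\mu\mathbf 1^\top a$ |
| $D^+$ | $+1$ | $v-\mathbf e_0+\mu\mathbf e_1$ | $C$ |
| $D^-$ | $-1$ | $\mu\mathbf e_2$ | $C$ |

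Put $A^\pm$ in $\mathcal M$ and $D^\pm$ in $\mathcal I$. The feature vectors are affinely independent, so $K_{ij}=1+x_i^\top x_j$ is positive definite. We have $y^\top\alpha=0$, so the added constant does not affect the margins. The weight vector is

$$\sum_jy_j\alpha_jx_j=\mu\sum_{i\le N}a_i\xi_i+Cv+\mathbf e_0+C\mu(\mathbf e_1-\mathbf e_2).$$

By (6), the margins are $m_i=1+\varepsilon_1s_i$ for $i\le N$, and

$$m_{A^\pm}=1,\qquad m_{D^+}=\mu\varepsilon_1r^\top a+C\|v\|^2+C\mu^2,\qquad m_{D^-}=-1+C\mu^2.$$

There are finitely many reduced velocities. Every trajectory composed of them on $[0,T]$, starting from the given state, lies in a bounded set that does not depend on $\mu$. For small $\mu$, throughout this set,

$$|\alpha_i|<\tfrac12\min(\varepsilon_2,1)\ \ (i\le N),\qquad \tfrac14<\alpha_{A^\pm}<C-\tfrac14,\qquad m_{D^\pm}<\tfrac12. \tag{A.1}$$

Thus the four extra points are never candidates, and only a margin $m_i$ with $i\le N$ can reach an outer bound.

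A candidate in $\mathcal M$ would reach its outer bound after a time $(\varepsilon_2/\mu+a_i)/|\dot a_i|$. For small $\mu$, the ranking of the candidates therefore agrees with the reduced ranking.

Differentiating the table turns reduced velocities into solutions of (3), and reduced updates into solutions of (5). By uniqueness, the runs agree. An exact reduced state gives the unique optimum of (1), with a unique partition.

Under the relative rule, $\varepsilon_2\ge2e$ throughout, and the same argument applies. For rational data a suitable rational $\mu$ is computable, and then $K$ is rational. ∎

**Remark 2.** Under the relative rule, the same runs occur for a Gaussian kernel. Put $\Delta_{ij}=\|x_i-x_j\|^2$ and $K'_{ij}=1-\zeta\Delta_{ij}$. Dividing $\alpha$ and $C$ by $2\zeta$ and shifting the bias preserves all margins, and hence the run.

As $\zeta\to0$, we have $-\zeta^{-1}\log K'_{ij}\to\Delta_{ij}$. The squared distance matrices of affinely independent points form an open set among symmetric matrices with zero diagonal. So $K'$ is a Gaussian kernel matrix for small $\zeta>0$.

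### B Proof of Lemma 2

Call the added points $c_1,\dots,c_P$, and call the interval $[j-1,j]$ *stage $j$*.

**The schedule.** Initially the added points are in $\mathcal O$, and each original point is in the set opposite to its target set. All free coordinates are $1$ and all frozen coordinates are $0$. Fix a small $\delta>0$. Put $\delta_i=0$ if $s_i^*=-1$, and $\delta_i=\delta$ otherwise. We prescribe constant velocities in each stage.

- The point $c_j$ rises at rate $\delta$ before stage $j$. During stage $j$ it falls to $-1$, and then it moves to $\mathcal M$. Its later velocities are not prescribed.
- During stage $i$, the free coordinate of the original point $i$ falls to its target value. The point then changes its set, which freezes this coordinate.
- During stage $N+i$, the other coordinate of point $i$ falls to its target value minus $(P-N-i)\delta_i$. Afterwards it has velocity $\delta_i$.
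- In all remaining stages, point $i$ rises at rate $\delta$.

Choose $\delta$ so small that no $s_i$ with $s_i^*>-1$ reaches $-1$. The schedule ends in the target state.

**The matrix.** Write the velocity equation as $\dot a=G\dot s+p$, where $G=H^{-1}$ and $p=-H^{-1}r$. We add the points in the order $c_P,\dots,c_1$.

When $c_j$ is added, all points already present have prescribed velocities $(\dot a,\dot s)$ in stage $j$. Let $-\omega<0$ be the prescribed velocity of $c_j$ in that stage. Replace $(G,p)$ by

$$G'=\begin{bmatrix}G&b\\b^\top&\gamma\end{bmatrix},\qquad p'=\begin{bmatrix}p\\\gamma\omega-b^\top\dot s\end{bmatrix},\qquad\text{where } b=\frac{G\dot s+p-\dot a}{\omega}.$$

The vectors $(\dot a,0)$ and $(\dot s,-\omega)$ satisfy the new equation, so stage $j$ is realized.

If instead $c_j\in\mathcal M$, then $\dot s_{c_j}=0$, and the older points obey the old equation. For any partition of the older points, with velocities $(\dot a',\dot s')$, we get

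$$\dot a_{c_j}=\gamma\omega+b^\top(\dot s'-\dot s).$$

Take $\gamma$ so large that $G'$ is positive definite and these finitely many numbers are positive.

After adding $c_1$, recover $(H,r)$ from $(G,p)$, and choose $q$ so that the initial state satisfies (6).

In stage $j$, the points $c_1,\dots,c_{j-1}$ are in $\mathcal M$, and they are exactly the points added after $c_j$. Removing them one at a time shows that they rise and that all other points move as prescribed. The same argument gives assertion 2.

**The run.** Stage $j$ ends when $c_j$ reaches $-1$. The candidates are $c_j$ and at most one original point, so the cap removes none. In the next stage each of them is rising, or is stationary and in $\mathcal O$. At $\theta=P$ the only candidate is $c_P$, which rises afterwards. Criterion (U) now gives assertion 1. ∎

### C Proof of Lemma 5

A two-counter machine has a finite set of states and counters $n_1,n_2\in\mathbb N$. A step is determined by $\tau=(\ell,b_1,b_2)$, where $\ell$ is the state, and $b_j=1$ if $n_j=0$ and $b_j=0$ otherwise. The step moves to a state $\ell(\tau)$ and adds $\Delta_j(\tau)\in\{-1,0,1\}$ to $n_j$, never making it negative.

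By Minsky (1967, Chapter 14), there is one such machine that halts, from a configuration computable from $\nu$, exactly when the $\nu$-th Turing machine halts. We let its halting state loop without changing the counters. Put $\lambda_\tau=1$ in that state and $\lambda_\tau=\frac12$ in all others.

**A circuit for one step.** Encode a configuration at scale $U>0$ by $X_j=2^{-n_j}U$, and by $S_\ell=U$ for the current state and $S_\ell=0$ for the others. Define

$$Z_j^1=2X_j-\min(2X_j,U),\qquad Z_j^0=U-Z_j^1,\qquad W_\tau=\min(S_\ell,Z_1^{b_1},Z_2^{b_2}).$$

Then $Z_j^1=U$ if $n_j=0$, and $Z_j^1=0$ otherwise. Hence $W_\tau=U$ for the applicable $\tau$, and $W_\tau=0$ for the others. The next configuration is encoded by

$$U'=\sum_\tau\lambda_\tau W_\tau,\qquad S'_\ell=\sum_{\tau:\,\ell(\tau)=\ell}\lambda_\tau W_\tau,\qquad X'_j=\sum_\tau\lambda_\tau2^{-\Delta_j(\tau)}\min(X_j,W_\tau).$$

This circuit uses only rational linear combinations and minima of two numbers, and all its values are non-negative.

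We keep $U$ in one register and store each value $v$ as the positive number $v+U$. Minima commute with this shift. Every other stored number is a linear combination of earlier stored numbers, and so are the next inputs $U'$, $S'_\ell+U'$ and $X'_j+U'$. It remains to implement minima of positive contents, and linear combinations of positive contents that have a positive result.

**Instructions.** Reserve an empty scratch register. A *move* acts on two registers $i,j$ with positive contents, where $i=j$ is allowed. It consists of two instructions.

1. The first has rate $-1$ on $i$ and $j$, and rate $+1$ on the scratch register.
2. The second has rate $-1$ on the scratch register, and arbitrary non-negative rates elsewhere.

Both have duration $t=\min(z_i,z_j)>0$. The move subtracts $t$ from the chosen registers. It then adds chosen multiples of $t$ to any registers other than the scratch register, which ends empty. In a cyclic list of moves, no register falls in two consecutive instructions.

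By returning $t$ to $i$ and $j$, a move adds any positive multiple of $z_i$, or of $\min(z_i,z_j)$, to another register and preserves its operands. Without the return, it empties or transfers a register, or subtracts a smaller content from a larger one.

For a linear combination, collect the positive terms in one fresh register and the absolute values of the negative terms in another. If there are negative terms, subtract. One pass of the program evaluates the circuit in this way, empties the input and gate registers, and transfers the outputs to the input registers. All operands are positive, and there are more than seven instructions.

**Duration.** A pass at scale $U$ lasts at least $U$, since it empties the register holding $U$. The contents start at most $2U$, and each instruction multiplies their maximum by at most a constant. So the pass lasts at most $\Lambda U$, for a computable constant $\Lambda$.

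Start with a rational $U<\min(1/8,\,T_0/(2\Lambda))$. If the machine never halts, the scale is halved in every pass, and the total duration is less than $T_0$. If it halts, the scale is eventually constant, and the total duration is infinite. ∎

### D Proof of Openness in Theorem 2

In either example of Section 5, let $\tau$ be the bound on the time spent in the cycle, namely $4\eta$ or $14\eta$. Choose $\eta$ so small that $2\tau<1$, and that the strict inequalities that determine $\mathcal B$ hold with a fixed slack for a time $2\tau$. Let $K^\circ$ be the kernel matrix given by Lemmas 1 and 2 with $T=P+1$, and let $K$ be close to $K^\circ$.

The run uses finitely many partitions, and their directions depend continuously on $K$. Since no target has $s_i^*=-1$, no point of the reduced problem is stationary in any of these partitions. Hence the same points rise and fall for $K$ as for $K^\circ$.

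The initial optimum satisfies its inequalities strictly, so it keeps its partition and varies continuously. Each of the first $P$ pieces is ended by a single point $c_j$. At that moment, any other falling point of the reduced problem is strictly between its threshold in (4) and its outer bound. By induction, these pieces keep their partitions and end in a nearby state.

Suppose that the run has then followed the cycle for some number of pieces. The sum of the two registers still decreases at nearly the original rate, so the elapsed time is less than $2\tau$.

Compare the state with the one obtained from the original target, the original directions and the same step lengths. The difference tends to zero as $K\to K^\circ$, uniformly in the number of pieces. Therefore (A.1) and the inequalities that determine $\mathcal B$ still hold, and each copy stays above its register.

The current piece is thus ended by the falling register. The direction of the next partition in the cycle satisfies (5), so the update selects it. The next step is positive, because its register has just risen. By induction, the run is regular and infinite for every $K$ in a neighborhood of $K^\circ$. ∎
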